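\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\II{\mathbb{I}}
\def\dd{{\rm d}}
\def\EE{\mathcal{E}}
\def\LL{\mathcal{L}}
\def\RR{\mathcal{R}}

\begin{document}
\title{On the Limits of Parameter Estimation for a Hidden Telegraph Process with a Rare State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A telegraph process with known levels $y_1,y_2$ and unknown rates $\lambda,\mu$
is observed in white noise on $[0,T]$. We let $\lambda$ decrease as a power of
$T$ while $\mu$ has a positive limit, and obtain local asymptotic minimax bounds
for both rates with exact constants. Their form changes at
$s=2\mu/(y_2-y_1)^2=1$. For $s<1$, the rate $\lambda$ can be estimated with
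vanishing relative error, locally uniformly, if and only if
$T\lambda^{1+s}/\ln T\to\infty$. The maximum likelihood estimator is
asymptotically normal and efficient in the whole of this region, whereas the
moment estimator of Khasminskii and Kutoyants needs $T\lambda^2\to\infty$. For
$s>1$ no estimator can weaken the latter condition.
\end{abstract}

\section{Introduction}

Consider the observations $\dd X_t=Y(t)\,\dd t+\dd W_t$, $0\le t\le T$, where $W$
is a Wiener process and $Y$ is an independent stationary Markov chain with known
values $y_1\neq y_2$. The chain leaves $y_1$ at rate $\lambda$ and leaves $y_2$
at rate $\mu$, and $\vartheta=(\lambda,\mu)$ is unknown. Subtracting $X_0+y_1t$
and using Brownian scaling, we reduce the model to
\begin{equation}
\label{model}
\dd X_t=\sqrt2\,\xi_t\,\dd t+\dd W_t,\qquad X_0=0,\qquad \xi_t\in\{0,1\}.
\end{equation}
This divides both rates by $(y_2-y_1)^2/2$ and multiplies $T$ by the same number.
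From now on, therefore, $\mu$ is the number called $s$ in the abstract.

Khasminskii and Kutoyants \cite{KK} assume that both rates belong to a fixed
interval $(c_0,c_1)$ with $c_0>0$. They construct a $\sqrt T$-consistent moment
estimator. If $c_0>13/2$ in the present units, they make it efficient by a
one-step correction. We ask how far the restriction $\lambda>c_0$ can be relaxed,
that is, how rare the visits to state 1 may be before no method can recover the
rates.

We suppose that $\lambda=T^{-\beta+o(1)}$, $0<\beta<1$, and that
$\mu\to\mu_0>0$. Put $\ell=\ln(1/\lambda)$. If $\mu_0=1$, we also require
$(\mu-1)\ell\to0$. Let $\kappa=\mu^\mu\,\Gamma(1-\mu)/\Gamma(1+\mu)$. The table
gives the order of the effective sample size $n$ and the optimal asymptotic
variances $D_\lambda$ for $\ln\lambda$ and $D_\mu$ for $\mu$.
\begin{equation}
\label{table}
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|c|c|c}
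 & n\asymp & D_\lambda\sim & D_\mu\sim\\ \hline
\mu_0<1 & T\lambda^{1+\mu} & \dfrac{\ell}{2\kappa T\lambda^{1+\mu}} &
 \dfrac{(1+\mu)^2}{2\kappa T\lambda^{1+\mu}\ell}\\
\mu_0=1 & T\lambda^2\ell & \dfrac{2}{T\lambda^2\ell} & \dfrac{24}{T\lambda^2\ell^3}\\
\mu_0>1 & T\lambda^2 & \dfrac{\mu^2(\mu-1)}{T\lambda^2} &
 \dfrac{2\mu^3(\mu-1)^3}{(2\mu-1)T\lambda^2}
\end{array}
\end{equation}
These variances are local minimax lower bounds whenever $n\to\infty$
(Theorem~\ref{T2}). The maximum likelihood estimator (MLE), which is told neither
$\beta$ nor the regime, attains them whenever $n/\ln T\to\infty$
(Theorem~\ref{T3}). For $\mu_0<1$ this last condition is also necessary for
locally uniform estimation of $\lambda$ with vanishing relative error
(Theorem~\ref{T4}). In that regime the MLE is thus efficient as soon as any
estimator is consistent. The threshold is $\beta=1/(1+\mu_0)$, while the moment
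estimator stops at $\beta=1/2$.

The logarithms in the first row have a simple origin. The information is carried
by a few long visits to state 1, whose durations are $\ell/(1+\mu)+O(\sqrt\ell)$.
Counting them estimates only one combination of $\ln\lambda$ and $\mu$. The two
rates are separated by the fluctuations of the durations.

For fixed parameters, asymptotic normality of the MLE in hidden Markov models was
proved by Bickel, Ritov and Ryd\'en \cite{BRR} in discrete time and by Chigansky
\cite{Ch} in continuous time. The one-step method of \cite{KK} was later
developed for other partially observed systems, see \cite{K19}, \cite{K23}. In
the usual asymptotics of rare transitions \cite{KZ}, \cite{PQ} all rates decrease
together, and the states become easy to recognize. Here a typical visit stays
invisible.

The work closest to our question is that of Abraham, Gassiat and Naulet
\cite{AGN}. They find minimax rates, up to constants, for a two-state chain in
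discrete time with unknown emission laws on a finite alphabet. There a transition
probability $\delta$ requires a sample size of order $\delta^{-2}$, and an
estimator based on three consecutive observations is rate optimal. Our last row
is the analogue of this behaviour, and the first row shows that it fails for a
strong signal in Gaussian noise. Irregular behaviour of the likelihood ratio near
a one-state model was found by Gassiat and Keribin \cite{GK}.

Two ingredients are familiar from other problems. The dominance of rare large
likelihood ratios is known for independent sparse mixtures \cite{In}, \cite{CJL}.
The power $\lambda^{1+\mu}$ is a Derrida--Hilhorst singularity \cite{DH},
\cite{CGG} of the Lyapunov exponent that describes the likelihood under pure
noise. Our contribution is the joint estimation theory: the information matrix
with its logarithmic degeneracy, the exact constants, and efficiency up to the
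consistency threshold. The study of the MLE follows the method of Ibragimov and
Khasminskii \cite{IH}.

\section{Problem statement and auxiliary results}

Fix $0<c_0<c_1$ and let $\Theta_T=[T^{-1},c_1]\times[c_0,c_1]$. The true value
$\vartheta=(\lambda,\mu)$ depends on $T$, and limits are taken as $T\to\infty$,
possibly along a sequence. We use the following condition.

$\RR$. {\it We have $\ell/\ln T\to\beta\in(0,1)$ and $\mu\to\mu_0\in(c_0,c_1)$.
If $\mu_0=1$, then $(\mu-1)\ell\to0$.}

Condition $\RR'$ is the same, except that for $\mu_0=1$ it only asks that
$(\mu-1)\ell$ be bounded. Define $r,\tau,\sigma$ by
\[
\renewcommand{\arraystretch}{2}
\begin{array}{c|c|c|c}
 & r & \tau & \sigma^2\\ \hline
\mu_0<1 & (1+\mu)\kappa\lambda^{1+\mu} & \dfrac{\ell}{1+\mu} & \dfrac{2\ell}{(1+\mu)^3}\\
\mu_0=1 & 2\lambda^2\ell & \ell/4 & \ell^2/48\\
\mu_0>1 & \dfrac{2\lambda^2}{\mu(\mu-1)} & \dfrac{2\mu-1}{2\mu(\mu-1)} &
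 \dfrac{2\mu-1}{4\mu^2(\mu-1)^2}
\end{array}
\]
and put
\[
n=Tr,\qquad D_\lambda=\frac{1+\tau^2/\sigma^2}{n},\qquad D_\mu=\frac1{n\sigma^2}.
\]
This agrees with \eqref{table}. For $h=(a,b)$ write
\[
\vartheta^h=(\lambda e^a,\mu+b),\qquad |h|_\vartheta^2=(a-\tau b)^2+\sigma^2b^2 .
\]
If $|h|_\vartheta\le1$, then $|b|\le1/\sigma$. Moreover $|a|\le C\sqrt\ell$ for
$\mu_0<1$, and $|a|\le C$ otherwise.

We shall often move the base point. If $\RR$ holds and $|h|_\vartheta\le1$, then
$\vartheta^h$ satisfies $\RR'$, and its $r$ and its norm differ from those of
$\vartheta$ by bounded factors. If $|h|_\vartheta\to0$, then $\vartheta^h$
satisfies $\RR$ and these factors tend to one. Only the case $\mu_0<1$ needs a
check. There $\ln r$ changes by $(1+\mu)(a-\tau b)+ab+o(1)$ and $\tau$ changes by
$O(\sigma|h|_\vartheta)$.

Denote
\[
p=\frac{\lambda}{\lambda+\mu},\quad \alpha=1+\mu-\lambda,\quad
\psi(u)=\frac{e^u}{1+e^u},\quad V(u)=\lambda e^{-u}+\mu e^u\ge2\sqrt{\lambda\mu}.
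\]
Extend \eqref{model} to negative times. Let $\pi^\circ_t=\psi(U^\circ_t)$ and
$\pi_t=\psi(U_t)$ be the conditional probabilities of $\{\xi_t=1\}$ given the
observations on $[0,t]$ and on $(-\infty,t]$ respectively. By the Wonham equation
(\cite{LS}, Theorem 9.1), both $U^\circ$ and $U$ solve
\begin{equation}
\label{filter}
\dd U_t=-\left[V'(U_t)+\alpha\right]\dd t+\sqrt2\,\dd X_t .
\end{equation}
Here $U^\circ_0=u_*=\ln(\lambda/\mu)$, and $U$ is stationary. The log-likelihood
with respect to the Wiener measure is
\[
\Lambda_t(\vartheta)=\sqrt2\int_0^t\pi^\circ_s\,\dd X_s-\int_0^t(\pi^\circ_s)^2\dd s
=\int_0^t(\mu e^{U^\circ_s}-\lambda)\,\dd s+\ln\frac{1+e^{U^\circ_t}}{1+e^{u_*}} .
\]
Equation \eqref{filter} is solved path by path, so $\Lambda_t$ is smooth in
$\vartheta$. We write $\tilde\Lambda_t$ for the same functional of $U$.

In the rest of this section we assume only that $\lambda\le\min(c_0,e^{-2})$ and
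$\mu\in[c_0,c_1]$, and constants are uniform in this range. The $L^k$ norm is
denoted by $\|\cdot\|_k$. We need three properties of the filter.

\begin{enumerate}
\item Since $\dd X_t=\sqrt2\pi_t\dd t+\dd\bar W_t$ with an innovation Wiener
process $\bar W$, the process $U$ is a reversible diffusion with generator
$\LL f=f''+(2\psi-V'-\alpha)f'$. The process $U^\circ$ has the same generator.
The invariant density is
\begin{equation}
\label{rho}
\rho(u)=c_\vartheta\,(1+e^u)^2e^{-\alpha u-V(u)},\qquad
c_\vartheta\sim\frac{\lambda^\alpha}{\Gamma(\alpha)}\quad(\lambda\to0).
\end{equation}
The last relation follows by the substitution $u=z-\ell$ and dominated
convergence. Note that $\lambda^\alpha\sim\lambda^{1+\mu}$.

\item The spectrum of $\LL$ is discrete, and
$\LL(\psi-p)=-(\lambda+\mu)(\psi-p)$. This eigenfunction has one zero, so by the
Sturm oscillation theorem the spectral gap is $\lambda+\mu$. Hence, if $F_1$
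depends on $(U_s)_{s\le0}$ and $F_2$ depends on $(U_s)_{s\ge t}$, then
\begin{equation}
\label{mix}
|{\rm Cov}(F_1,F_2)|\le e^{-\mu t}\|F_1\|_2\|F_2\|_2 .
\end{equation}

\item From $V''=V$ and $(V')^2=V^2-4\lambda\mu$ we get
\begin{equation}
\label{lyap}
\LL V^k\le C_kV^k-kV^{k+1},\qquad k\ge1 .
\end{equation}
Therefore $\|V(U_t)\|_k\le C_k$ and $\|U_t\|_k\le C_k\ell$ for all $t$. The same
holds for $U^\circ$, because $V(u_*)=\lambda+\mu$.
\end{enumerate}

Fix $h=(a,b)$. A dot denotes differentiation in $\nu$ along $\vartheta^{\nu h}$.
The first and second derivatives of a solution of \eqref{filter} satisfy
\begin{align}
\frac{\dd G}{\dd t}&=-V(U)G+a\lambda e^{-U}+a\lambda-b-be^{U},\label{G}\\
\frac{\dd H}{\dd t}&=-V(U)H+\lambda e^{-U}(a-G)^2+a^2\lambda-e^U(\mu G^2+2bG).\label{H}
\end{align}
Let $G,H$ be the stationary solutions of these linear equations. They are the
derivatives at $\nu=0$ of the filter with parameter $\vartheta^{\nu h}$ started
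from $U_0+\nu G_0+\nu^2H_0/2$. Derivatives of $\pi$ and $\tilde\Lambda$ are
understood in this sense. Thus $\dot\pi=\pi(1-\pi)G$,
$|\ddot\pi|\le\pi(|H|+G^2)$, and
\begin{equation}
\label{score}
\dot{\tilde\Lambda}_t=\sqrt2\int_0^t\dot\pi_s\,\dd\bar W_s,\qquad
\ddot{\tilde\Lambda}_t=\sqrt2\int_0^t\ddot\pi_s\,\dd\bar W_s-2\int_0^t\dot\pi_s^2\,\dd s .
\end{equation}

Our main tool is a representation of $G_0$ and $H_0$ by a killed diffusion. Given
$U_0=u$, the reversed path $\eta_t=U_{-t}$ solves
\begin{equation}
\label{eta}
\dd\eta_t=\left[2\psi(\eta_t)-V'(\eta_t)-\alpha\right]\dd t+\sqrt2\,\dd B_t,
\qquad\eta_0=u,
\end{equation}
with a Wiener process $B$. We write $\Pb_u,\Ex_u,\|\cdot\|_{k,u}$ for this law.
Kill $\eta$ by two clocks with rates $\lambda e^{-\eta_t}$ and $\mu e^{\eta_t}$.
Let $\zeta$ be the killing time. Put $\chi=1$ if it is caused by the first clock,
and $\chi=0$ otherwise. Define
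\[
\EE_t=e^{-\int_0^tV(\eta_s)\dd s},\quad q=\Ex_u(\chi\,|\,\eta),\quad
\bar\zeta=\Ex_u(\zeta\,|\,\eta)=\int_0^\infty\EE_t\,\dd t,\quad
\Xi=\eta_\zeta+\ell\chi .
\]
Then $\bar\zeta\le(4\lambda\mu)^{-1/2}$, and solving \eqref{G} and \eqref{H} gives
\begin{align}
G_0&=aq+(a\lambda-b)\bar\zeta-\frac b\mu(1-q),\label{Grep}\\
H_0&=a^2\lambda\bar\zeta+\Ex_u\Big[\chi(a-G_{-\zeta})^2
-(1-\chi)\Big(G_{-\zeta}^2+\frac{2b}\mu G_{-\zeta}\Big)\,\Big|\,\eta\Big].\label{Hrep}
\end{align}

\begin{lemma}
\label{L1}
For all $u$ we have $\Pb_u(\chi=0)=\psi(u)$ and
\begin{equation}
\label{key}
\alpha\zeta=u+\ell\chi+\sqrt2\,B_\zeta+\varepsilon,
\end{equation}
where, for every $k\ge2$,
\begin{equation}
\label{kill}
\begin{aligned}
\|\zeta\|_{k,u}&\le C_k(1+|u+\ell|),\\
\|\Xi\|_{k,u}+\|\varepsilon\|_{k,u}&\le C_k\ln\big(2+|u+\ell|+V(u)\big).
\end{aligned}
\end{equation}
Relations \eqref{key} and \eqref{kill} remain true if both killing rates are doubled.
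\end{lemma}
{\bf Proof.} The first assertion is the Feynman--Kac formula for the identity
$(V-\LL)\psi=\mu e^u$. Integrating \eqref{eta} up to $\zeta$ gives \eqref{key} with
\[
\varepsilon=-\Xi+\int_0^\zeta(2\psi-V')(\eta_t)\,\dd t .
\]
We have $|2\psi-V'|\le CV$, and $\int_0^\zeta V(\eta_t)\dd t$ is a standard
exponential variable. So the last integral has bounded moments. By \eqref{lyap},
$\Ex_u\int_0^\zeta V(\eta_t)^2\dd t\le V(u)+C$. Consequently
\begin{align*}
\Ex_ue^{|\Xi|}&=\Ex_u\int_0^\zeta\left(\lambda e^{-\eta_t+|\eta_t+\ell|}
+\mu e^{\eta_t+|\eta_t|}\right)\dd t\\
&\le C\,\Ex_u\int_0^\zeta\left(1+V(\eta_t)^2\right)\dd t\le C\left(1+\Ex_u\zeta+V(u)\right).
\end{align*}
Hence $\|\Xi\|_{k,u}+\|\varepsilon\|_{k,u}\le C_k\ln(2+\Ex_u\zeta+V(u))$. The number
$x=\|\zeta\|_{k,u}$ is finite, and $V(u)\le Ce^{|u+\ell|}$. Now \eqref{key} and
the Burkholder inequality give $x\le C_k(1+|u+\ell|+\sqrt x)$, which proves
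\eqref{kill}. Doubling the rates changes only the constants. \hfill$\Box$

The next lemma allows us to work with the stationary filter.

\begin{lemma}
\label{L2}
Let $\delta_t=\tilde\Lambda_t-\Lambda_t$. For $|a|,|b|\le1$ and all $t>0$,
\[
\|\dot\delta_t\|_4+\|\ddot\delta_t\|_4+\Ex_\vartheta\int_0^t(\pi_s-\pi_s^\circ)^2\dd s
\le C\lambda^{1/8}\ell^3 .
\]
\end{lemma}
{\bf Proof.} For either filter put $\EE_{s,t}=\exp(-\int_s^tV(U_v)\dd v)$. The
Markov property, \eqref{kill} and property 3 give
$\Ex_\vartheta\EE_{s,t}=\Ex_\vartheta\Pb_{U_s}(\zeta>t-s)\le C_j\ell^j(t-s)^{-j}$
for every $j$. Hence $\|\EE_{s,t}\|_k\le C_k\min\{1,\ell^2(t-s)^{-2}\}$. Solve
\eqref{G} and \eqref{H} by variation of constants and apply the Minkowski and
H\"older inequalities. It follows that, for either filter, the first derivative
has $L^k$ norm at most $C_k\ell$ and the second at most $C_k\ell^3$.

Let $\hat U$ be the posterior log-odds of $\{\xi_0=1\}$ given the observations on
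$[0,t]$. The chain $\xi$ is reversible, so $\hat U$ and its derivatives have the
same law as $U^\circ_t$ and its derivatives. Conditioning the likelihood on
$\xi_0$ gives, with $g(u)=\ln(1+e^u)$,
\[
\delta_t=g(U_0+\hat U-u_*)-g(U_0)-g(\hat U)+g(u_*).
\]
For each of the four arguments $A$, the variable $\psi(A)$ is a conditional
probability of $\{\xi_0=1\}$. Thus $\|\psi(A)\|_8\le p^{1/8}$. Further,
$g(A)\le C\psi(A)(1+|A|)$, $g'=\psi$ and $0\le g''\le\psi$. The H\"older
inequality now bounds the $L^4$ norms of $\delta_t,\dot\delta_t,\ddot\delta_t$ by
$C\lambda^{1/8}\ell^3$. Finally,
$\Ex_\vartheta\delta_t=\Ex_\vartheta\int_0^t(\pi_s-\pi^\circ_s)^2\dd s$. \hfill$\Box$

\section{Fisher information}

The Fisher information per unit time, in the coordinates $(\ln\lambda,\mu)$, is
the quadratic form $\II_\vartheta[h]=2\,\Ex_\vartheta\dot\pi_0^2$.

\begin{theorem}
\label{T1}
Under condition $\RR$ we have $\II_\vartheta[h]=(1+o(1))\,r\,|h|_\vartheta^2$,
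uniformly in $h$.
\end{theorem}

We first prove upper bounds. Put $z=u$ if $\mu_0<1$, and $z=(u+\ell)/\sigma$ if
$\mu_0\ge1$.

\begin{lemma}
\label{L3}
Let $\RR'$ hold and $|h|_\vartheta\le1$. Then for large $T$
\[
\psi(u)^2\rho(u)\,\dd u\le Cr\,e^{-c|z|}\,\dd z,\quad
\|G_0\|_{k,u}\le C_k(1+|z|),\quad\|H_0\|_{2,u}\le C(1+|z|)^2 .
\]
In particular, $\Ex_\vartheta\pi_0^2\,(1+|G_0|^k+H_0^2)\le C_kr$.
\end{lemma}
{\bf Proof.} In each regime the first inequality follows from
$\psi^2\rho=c_\vartheta e^{(2-\alpha)u-V(u)}$. The terms $a\lambda\bar\zeta$ and
$a^2\lambda\bar\zeta$ tend to zero uniformly. By \eqref{Hrep}, the Jensen
inequality and the Markov property,
\begin{equation}
\label{Hbound}
\Ex_uH_0^2\le C+C\,\Ex_u\left[\chi\,\|a-G_0\|_{4,\eta_\zeta}^4
+(1-\chi)\,\|G_0\|_{4,\eta_\zeta}^4\right].
\end{equation}
Considering $u\le-\ell/2$ and $u>-\ell/2$ separately, we also see that
\begin{equation}
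\label{elem}
\ell\,\|1-\chi\|_{k,u}=\ell\,\psi(u)^{1/k}\le C_k(1+|u+\ell|).
\end{equation}

Let $\mu_0\ge1$. The bound for $G_0$ follows from \eqref{Grep} and \eqref{kill}.
Since $\eta_\zeta+\ell=\Xi+\ell(1-\chi)$, relations \eqref{kill} and \eqref{elem}
give $\|\eta_\zeta+\ell\|_{4,u}\le C(1+|u+\ell|)$. Now \eqref{Hbound} gives the
bound for $H_0$.

Let $\mu_0<1$. Here $a$ may be of order $\sqrt\ell$, and a cancellation is
needed. Put $N=\Ex_u(B_\zeta\,|\,\eta)=\int_0^\infty\EE_t\,\dd B_t$. Substitution
of \eqref{key} in \eqref{Grep} yields
\begin{equation}
\label{Gmain}
G_0=(a-\tau b)\,q-\frac b\alpha\left(u+\sqrt2\,N+\Ex_u(\varepsilon\,|\,\eta)\right)+o(1),
\end{equation}
with a uniform $o(1)$. We have $\|N\|_{k,u}\le C_k(\ell+|u|)^{1/2}$ and
$|b|\le C/\sqrt\ell$. This proves the first of the inequalities
\[
\|G_0\|_{k,u}\le C_k\Big(1+\frac{|u|}{\sqrt\ell}\Big),\qquad
\|a-G_0\|_{k,u}\le C_k\Big(1+\frac{|u+\ell|}{\sqrt\ell}\Big).
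\]
The second follows from \eqref{Grep}, \eqref{kill} and \eqref{elem}. Hence the
right side of \eqref{Hbound} is at most
$C\,\Ex_u(1+|\Xi|/\sqrt\ell)^4\le C(1+|u|)^4$. \hfill$\Box$

{\bf Proof of Theorem \ref{T1}.} Take any $h=h_T$ with $|h|_\vartheta=1$. We must
show that
\begin{equation}
\label{Iint}
\II_\vartheta[h]=2\int\psi(u)^2(1-\psi(u))^2\,\Ex_uG_0^2\;\rho(u)\,\dd u\sim r .
\end{equation}
By Lemma~\ref{L3} we may pass to the limit for fixed $z$.

{\it Case $\mu_0<1$.} Fix $u$ and put $R=e^u$. Drive all the equations
\eqref{eta} by the same $B$. Then $\eta$ converges locally uniformly to the
solution $\eta^0$ with parameter $(0,\mu_0)$. Define
$q_0=\exp(-\mu_0\int_0^\infty e^{\eta^0_t}\dd t)$.

The process $\eta^0$ is distributed as the filter for a chain that has initial
odds $R$ and is absorbed in state 0. Equation \eqref{filter} with $\lambda=0$ has
the explicit solution
\[
e^{\eta^0_t}=\frac{R\,e^{\sqrt2X_t-(1+\mu_0)t}}{1+\mu_0RA_t},\qquad
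A_t=\int_0^te^{\sqrt2X_s-(1+\mu_0)s}\,\dd s .
\]
So $q_0=(1+\mu_0RA_\infty)^{-1}$. Averaging over the absorption time shows that
the law of $X$ on $[0,\infty)$ has density $(1+\mu_0RA_\infty)/(1+R)$ with respect
to the Wiener measure. By Dufresne's identity \cite{Du}, under the Wiener measure
$\gamma=1/A_\infty$ has the standard gamma law with shape $1+\mu_0$. Therefore
$q_0>0$ and
\begin{equation}
\label{q0}
\Ex q_0=\frac1{1+R},\qquad \Ex q_0^2=\frac1{1+R}\,\Ex\frac{\gamma}{\gamma+\mu_0R}.
\end{equation}

The functions $\mu e^{\eta_t}\EE_t$ converge pointwise. Their integrals with
respect to $\Pb_u\otimes\dd t$ equal $\psi(u)$, and by \eqref{q0} so does the
integral of the limit. By Scheff\'e's lemma they converge in $L^1$. Hence
\[
q\to q_0\ \text{ in }L^2,\qquad
\Ex_u\int_0^\infty2\mu e^{\eta_t}\EE_t^2\,\dd t\to1-\Ex q_0^2 .
\]
The last expectation is $\Pb_u(\chi=0)$ for the doubled killing rates, while
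$\Ex_uN^2=\Ex_u\int_0^\infty\EE_t^2\dd t$ is the mean killing time for these
rates. Taking expectations in \eqref{key} we obtain
\[
\Ex_uN^2=\frac\ell\alpha\left(\Ex q_0^2+o(1)\right).
\]
The variables $N/\sqrt\ell$ are bounded in $L^2$, and their conditional
expectations given $(B_s)_{s\le t}$ tend to zero for each fixed $t$. So they tend
to zero weakly, and $\Ex_uqN=o(\sqrt\ell)$. Now \eqref{Gmain} gives
\[
\Ex_uG_0^2=\Big[(a-\tau b)^2+\frac{2\ell b^2}{\alpha^3}\Big]\Ex q_0^2+o(1)\to\Ex q_0^2 .
\]
It remains to integrate. In this calculation write $\mu$ for $\mu_0$. A standard
representation of the incomplete gamma function (\cite{NIST}, 8.6.4) reads
\[
\Psi(R):=R^{-1-\mu}e^{-\mu R}\,\Ex\frac\gamma{\gamma+\mu R}
=(1+\mu)\int_R^\infty x^{-2-\mu}e^{-\mu x}\,\dd x .
\]
By \eqref{rho}, \eqref{q0} and two integrations by parts,
\begin{align*}
\frac{\II_\vartheta[h]}{c_\vartheta}\to\int_0^\infty\Psi(R)\,\dd\frac{R^2}{(1+R)^2}
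&=(1+\mu)\int_0^\infty R^{-\mu}e^{-\mu R}\,\dd\frac R{1+R}\\
&=(1+\mu)\mu\int_0^\infty R^{-\mu}e^{-\mu R}\,\dd R .
\end{align*}
The boundary terms vanish because $\mu<1$. The result is
$(1+\mu)\mu^\mu\Gamma(1-\mu)$, which proves \eqref{Iint}.

{\it Case $\mu_0=1$.} Put $u=-\ell+x\ell$. Then
$\lambda^{-2}\psi^2(1-\psi)^2\rho$ tends to 1 for $x\in(0,1)$ and to 0 for
$x\notin[0,1]$. For $x\in(0,1)$, Lemma~\ref{L1} gives $\chi\to1$ and
$\zeta/\ell\to x/2$ in $L^2$. By \eqref{Grep},
\[
\II_\vartheta[h]=2\lambda^2\ell\Big(\int_0^1(a-b\ell x/2)^2\,\dd x+o(1)\Big)\sim r .
\]

{\it Case $\mu_0>1$.} The Wonham equation and its derivative are
\begin{align*}
\dd\pi&=[\lambda-(\lambda+\mu)\pi]\,\dd t+\sqrt2\,\pi(1-\pi)\,\dd\bar W,\\
\dd\dot\pi&=\big[a\lambda(1-\pi)-b\pi-\{\lambda+\mu+2\pi(1-\pi)\}\dot\pi\big]\dd t
+\sqrt2\,(1-2\pi)\dot\pi\,\dd\bar W .
\end{align*}
By stationarity the drifts of $\dot\pi$, $\pi^2$, $\pi\dot\pi$ and $\dot\pi^2$
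have mean zero. By Lemma~\ref{L3}, $\Ex\pi^2(1+G^2)=O(\lambda^2)$ and
$\Ex\pi^3(1+G^2)=o(\lambda^2)$. Hence
$\Ex\dot\pi=\lambda(a/\mu-b/\mu^2)+o(\lambda)$ and, up to $o(\lambda^2)$,
\begin{gather*}
(\mu-1)\Ex\pi^2=\lambda^2/\mu,\qquad
2(\mu-1)\Ex\pi\dot\pi=\lambda\Ex\dot\pi+a\lambda^2/\mu-b\,\Ex\pi^2,\\
(\mu-1)\Ex\dot\pi^2=a\lambda\,\Ex\dot\pi-b\,\Ex\pi\dot\pi .
\end{gather*}
Solving these equations, we find
\[
\II_\vartheta[h]=r\Big[a^2-2\tau ab+\frac{(2\mu-1)\,b^2}{2\mu(\mu-1)^2}+o(1)\Big].
\]
The coefficient of $b^2$ equals $\tau^2+\sigma^2$, so \eqref{Iint} holds. \hfill$\Box$

\section{Lower bound}

For $w\in\mathbb R^2$ put $h(w)=n^{-1/2}(w_1+\tau w_2/\sigma,\;w_2/\sigma)$, so
that $n|h(w)|_\vartheta^2=|w|^2$. Write $\vartheta^{h(w)}=(\lambda_w,\mu_w)$, let
$\Ex_w$ be the corresponding expectation, and define
\[
Z_T(w)=\exp\left\{\Lambda_T(\vartheta^{h(w)})-\Lambda_T(\vartheta)\right\}.
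\]

\begin{theorem}
\label{T2}
Let $\RR$ hold and $n\to\infty$. Then for each $w$, under $\Pb_\vartheta$,
\begin{equation}
\label{LAN}
\ln Z_T(w)=\langle w,\Delta_T\rangle-\tfrac12|w|^2+o_{\Pb}(1),\qquad
\Delta_T\Longrightarrow{\cal N}(0,I_2).
\end{equation}
Any estimators $\bar\lambda_T>0$ and $\bar\mu_T$ satisfy
\begin{align*}
\lim_{M\to\infty}\liminf_{T\to\infty}\sup_{|w|\le M}
D_\lambda^{-1}\,\Ex_w\left(\ln\bar\lambda_T-\ln\lambda_w\right)^2&\ge1,\\
\lim_{M\to\infty}\liminf_{T\to\infty}\sup_{|w|\le M}
D_\mu^{-1}\,\Ex_w\left(\bar\mu_T-\mu_w\right)^2&\ge1 .
\end{align*}
\end{theorem}

Since $n$ may grow arbitrarily slowly, we need a variance bound that loses no
power of $\ell$.

\begin{lemma}
\label{L4}
Let $\RR'$ hold and $|h|_\vartheta\le1$. Let $F_s$ be either $(1-\pi_s)^2G_s^2$,
or a stationary functional of $(U_v)_{s-\ell\le v\le s}$ with values in $[0,1]$.
Then, uniformly in $t>0$,
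\begin{gather}
{\rm Var}_\vartheta\int_0^t\pi_s^2F_s\,\dd s\le Ctr,\label{var}\\
\|\dot\Lambda_t\|_2=\sqrt{t\,\II_\vartheta[h]}+o(1),\qquad
\|\dot\Lambda_t\|_4+\big\|\ddot\Lambda_t+t\,\II_\vartheta[h]\big\|_2\le C(1+\sqrt{tr}).
\label{mom}
\end{gather}
\end{lemma}
{\bf Proof.} By \eqref{mix} and Lemma~\ref{L3},
$\Ex\pi_0^2\pi_s^2\le C(r^2+re^{-\mu s})$. Two applications of the
Cauchy--Schwarz inequality give
\[
\Ex\,\pi_0^2F_0\,\pi_s^2F_s\le\left(\Ex\pi_0^2\pi_s^2\right)^{1/2}
\left(\Ex\pi_0^4F_0^4\right)^{1/2}\le C\left(r^{3/2}+re^{-\mu s/2}\right).
\]
So the integral of $|{\rm Cov}(\pi_0^2F_0,\pi_s^2F_s)|$ over $0\le s\le r^{-1/2}$
is at most $Cr$.

Let $s>r^{-1/2}$. Replace $G_s$ by the solution of \eqref{G} started from zero at
time $s/2$. The error is at most $e^{-s\sqrt{\lambda\mu}}|G_{s/2}|$. After this
replacement, $F_s$ of either type depends only on $(U_v)_{v\ge s/2}$. By
\eqref{mix} the covariance is at most
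$C\ell^C(e^{-s\sqrt{\lambda\mu}}+e^{-\mu s/2})$ in absolute value. As
$r^{-1/2}\ge\lambda^{-1/2-c}$, the integral of this bound is $o(r)$. This proves
\eqref{var}.

For $\tilde\Lambda$, relations \eqref{mom} follow from \eqref{score},
\eqref{var}, Lemma~\ref{L3} and the Burkholder inequality. Lemma~\ref{L2}
transfers them to $\Lambda$, since $|a|+|b|\le C\sqrt\ell$. \hfill$\Box$

{\bf Proof of Theorem \ref{T2}.} Put $\Delta_T=\nabla\ln Z_T(0)$ and take
$h=h(w)$. By Lemma~\ref{L2}, $\langle w,\Delta_T\rangle$ differs by $o_\Pb(1)$
from the first martingale in \eqref{score}. By Theorem~\ref{T1} and \eqref{var},
the bracket of this martingale tends to $|w|^2$ in probability. The martingale
central limit theorem gives $\Delta_T\Rightarrow{\cal N}(0,I_2)$.

Define
\[
Q(\nu)=\ln Z_T(\nu w)-\nu\langle w,\Delta_T\rangle+\nu^2|w|^2/2,\qquad0\le\nu\le1,
\]
so that $Q(0)=Q'(0)=0$. Applying Theorem~\ref{T1} and \eqref{mom} at the points
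$\vartheta^{\nu h}$, we get
\[
\Ex_\vartheta\int_0^1Z_T(\nu w)\,Q''(\nu)^2\,\dd\nu=\int_0^1\Ex_{\nu w}Q''(\nu)^2\,\dd\nu\to0 .
\]
Up to the first $\nu$ at which $|Q(\nu)|=1$ we have
$Z_T(\nu w)\ge\exp(-|w||\Delta_T|-|w|^2/2-1)$. This bound stays away from zero in
probability. Hence the integral of $|Q''|$ up to that point tends to zero in
probability. So, with probability tending to one, there is no such point, and
$Q(1)=o_\Pb(1)$. This proves \eqref{LAN}.

Both $D_\lambda^{-1/2}(\ln\lambda_w-\ln\lambda)$ and $D_\mu^{-1/2}(\mu_w-\mu)$
have the form $\langle e_T,w\rangle$ with convergent unit vectors $e_T$. Under
\eqref{LAN}, the H\'ajek--Le Cam theorem (\cite{VW}, Theorem 3.11.5) bounds the
local minimax quadratic risk for such a functional from below by its value in the
Gaussian shift experiment, which is 1. \hfill$\Box$

\section{Maximum likelihood estimator}

Let $(\hat\lambda_T,\hat\mu_T)$ maximize $\Lambda_T$ over $\Theta_T$, and let
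$\hat w_T$ be the corresponding value of $w$.

\begin{theorem}
\label{T3}
Let $\RR$ hold and $n/\ln T\to\infty$. Then $\hat w_T\Rightarrow{\cal N}(0,I_2)$
under $\Pb_\vartheta$, and all moments converge. In particular,
\[
\frac{\ln\hat\lambda_T-\ln\lambda}{\sqrt{D_\lambda}}\Longrightarrow{\cal N}(0,1),\qquad
\frac{\hat\mu_T-\mu}{\sqrt{D_\mu}}\Longrightarrow{\cal N}(0,1),
\]
and the MLE gives equality in both bounds of Theorem~\ref{T2}.
\end{theorem}

The main step is to show that the norm $|h|_\vartheta$ also separates distant
parameters. Let $\Pb_\vartheta^S$ be the law of the observations on $[0,S]$.

\begin{lemma}
\label{L5}
Let $\RR$ hold, $\vartheta'=\vartheta^h\in\Theta_T$, and $S=M/r$ with
$M\to\infty$. If the total variation distance between $\Pb_\vartheta^S$ and
$\Pb_{\vartheta'}^S$ tends to zero, then $|h|_\vartheta\to0$.
\end{lemma}
{\bf Proof.} Primes mark the objects that correspond to $\vartheta'$. Passing to
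a subsequence, assume that $\mu'\to\mu_1$. The statistic $X_S/(\sqrt2S)$ has mean
$p$ or $p'$ and variance $O(1/S)$. Hence $\lambda'\to0$, and Section 2 applies to
$\vartheta'$.

Let $L_t=\dd\Pb^t_{\vartheta'}/\dd\Pb^t_\vartheta$. By Doob's inequality
$\sup_{t\le S}|L_t-1|\to0$ in probability. So the bracket of $L$ tends to zero,
and
\begin{equation}
\label{close}
\int_0^S\left(\pi^{\circ\prime}_t-\pi^\circ_t\right)^2\dd t\to0\quad\text{in probability.}
\end{equation}
Let $f:[0,1]\to[-1,1]$ be 1-Lipschitz; it may depend on $T$. By \eqref{mix}, the
variance of $\int_0^Sf(\pi_t)^2\dd t$ is at most $C$ times its mean. Together
with Lemma~\ref{L2} this gives
\[
\Big(\int_0^Sf(\pi^\circ_t)^2\dd t\Big)^{1/2}=\left(S\,\Ex f(\pi_0)^2\right)^{1/2}+O_\Pb(1).
\]
The same relation with primes holds under $\Pb^S_{\vartheta'}$, and hence under
$\Pb^S_\vartheta$. By \eqref{close} the two left sides differ by $o_\Pb(1)$.
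Since $Sr\to\infty$, we conclude that
\begin{equation}
\label{match}
\Ex'f(\pi'_0)^2=\Ex f(\pi_0)^2+o(r)\qquad\text{whenever }\ \Ex f(\pi_0)^2=O(r).
\end{equation}
Each side of \eqref{match} involves a filter under its own parameter, so it can
be computed from \eqref{rho}. In particular $\Ex'\pi_0'^2\sim\Ex\pi_0^2\asymp r$.

{\it Case $\mu_0>1$.} The functions $f(x)=x$ and $f(x)=x-p$ give $p'\sim p$. By
\eqref{rho}, the ratio $\Ex'\pi_0'^2/p'^2$ tends to $\mu_1/(\mu_1-1)$ if
$\mu_1>1$, and to infinity otherwise. Thus $\mu_1=\mu_0$ and
$\lambda'\sim\lambda$, as required.

{\it Case $\mu_0=1$.} From $p'^2\le\Ex'\pi_0'^2$ we get
$\lambda'\le C\lambda\sqrt\ell$. So by \eqref{rho}, uniformly for
$y\in[\frac14,\frac34]$,
\[
\Pb'(\pi'_0>\lambda^y)\sim(\lambda'\lambda^{-y})^{\alpha'}/\Gamma(1+\alpha'),
\]
and similarly without primes. Apply \eqref{match} to $f(x)=\min(x,\lambda^y)$ for
two values $\underline y<\overline y$ in this interval and subtract. After
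division by $\lambda^2\ell$ we obtain
\[
\frac{2\,\lambda'^{\,\alpha'}}{\Gamma(1+\alpha')\,\lambda^2}
\int_{\underline y}^{\overline y}e^{(\alpha'-2)\ell y}\,\dd y\to\overline y-\underline y .
\]
Comparing $[\frac14,\frac12]$ with $[\frac12,\frac34]$ gives
$(\alpha'-2)\ell\to0$, and then $\lambda'^{\,\alpha'}\sim\lambda^2$. Hence
$b\ell\to0$ and $a\to0$.

{\it Case $\mu_0<1$.} Apply \eqref{match} to fixed functions with compact support
in $(0,1)$. By \eqref{rho}, the functions $\exp(-(1+\mu_i)u-\mu_ie^u)$, $i=0,1$,
must be proportional. So $\mu_1=\mu_0$ and $c_{\vartheta'}\sim c_\vartheta$,
which means that
\begin{equation}
\label{count}
(1+\mu')\,a-b\ell\to0 .
\end{equation}
In particular $\vartheta'$ satisfies $\RR$, with $\ell'\sim\ell$ and $r'\sim r$.

It remains to show that $b\sqrt\ell\to0$. For this we look at the slope of $X$
before a large value of the filter. Put $t_0=\ell/4$ and
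$J_t=\sqrt2(X_t-X_{t-t_0})$. By \eqref{filter}, $J_t$ is a functional of $U$ on
$[t-t_0,t]$. By \eqref{filter} and \eqref{eta},
\[
J_0=2\alpha t_0-\sqrt2\,B_{t_0}+2\int_0^{t_0}(V'-\psi)(\eta_t)\,\dd t .
\]
Fix $u$. Since $\alpha\le2$, relation \eqref{key} gives
$\Pb_u(\chi=1,\zeta\le t_0)\to0$. Hence $\EE_{t_0}\ge q-o_\Pb(1)$. We know that
$q\to q_0>0$, so $\int_0^{t_0}V(\eta_t)\dd t=O_\Pb(1)$. Therefore
$(J_0-2\alpha t_0)/\sqrt{2t_0}\Rightarrow{\cal N}(0,1)$ under $\Pb_u$. The same
argument applies to $\vartheta'$, with the same $t_0$.

Let $F_t$ be the indicator of $\{J_t>2\alpha t_0\}$, and let $\Phi$ be the
standard normal distribution function. By dominated convergence,
\[
\frac{\Ex\pi_0^2F_0}{\Ex\pi_0^2}\to\frac12,\qquad
\frac{\Ex'\pi_0'^2F_0}{\Ex'\pi_0'^2}=\Phi\left(\sqrt{2t_0}\,(\alpha'-\alpha)\right)+o(1).
\]
By \eqref{var} and Lemma~\ref{L2},
\[
\frac1M\int_{t_0}^S(\pi^\circ_t)^2F_t\,\dd t=\frac1r\,\Ex\pi_0^2F_0+o_\Pb(1).
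\]
The same relation with primes on the filter and on the expectation holds under
$\Pb^S_{\vartheta'}$, and hence under $\Pb^S_\vartheta$. By \eqref{close} the left
sides differ by $o_\Pb(1)$. It follows that $(\alpha'-\alpha)\sqrt\ell\to0$, that
is, $b\sqrt\ell\to0$. Now \eqref{count} gives $ab\to0$ and $a-\tau b\to0$.
\hfill$\Box$

\begin{lemma}
\label{L6}
Let $\RR$ hold and $n\to\infty$. There is $c>0$ such that, for large $T$ and all
$w$ with $\vartheta^{h(w)}\in\Theta_T$,
\[
\Ex_\vartheta Z_T(w)^{1/2}\le2\exp\left\{-c\min(|w|^2,n)\right\}.
\]
\end{lemma}
{\bf Proof.} Put $h=h(w)$, and let $A_S$ be the Hellinger affinity of
$\Pb^S_\vartheta$ and $\Pb^S_{\vartheta^h}$. First take $S=1/r$ and
$|h|_\vartheta\le1$. Regard $y(\nu)=\exp\{\Lambda_S(\vartheta^{\nu h})/2\}$ as a
curve in $L^2$ of the Wiener measure. Then $\dot y=y\dot\Lambda_S/2$ and
$\ddot y=y(\ddot\Lambda_S/2+\dot\Lambda_S^2/4)$. Theorem~\ref{T1} and
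\eqref{mom}, the latter applied at $\vartheta^{\nu h}$, give
\[
\|\dot y(0)\|=(\tfrac12+o(1))\,|h|_\vartheta,\qquad
\|\ddot y(\nu)\|\le C|h|_\vartheta^2\quad(0\le\nu\le1).
\]
So there is $\epsilon_0>0$ such that $\|y(1)-y(0)\|\ge|h|_\vartheta/3$ when
$|h|_\vartheta\le\epsilon_0$. For such $h$ we have $A_S\le1-|h|_\vartheta^2/18$.

For $|h|_\vartheta>\epsilon_0$ we use Lemma~\ref{L5}. There is a fixed $M\ge1$
such that, for large $T$ and all such $h$, the total variation distance on
$[0,M/r]$ is at least $1/M$. Otherwise we could choose a sequence with
$M\to\infty$ that contradicts the lemma. Thus in all cases
$A_S\le1-c\min(|h|_\vartheta^2,1)$, with $S=1/r$ or $S=M/r$.

Now retain only the increments of $X$ within the intervals $[2jS,(2j+1)S]$,
$0\le j<m=\lfloor T/(2S)\rfloor$. This can only increase the affinity. For every
parameter in $\Theta_T$, the transition probabilities of $\xi$ over time $S$
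exceed the stationary probabilities by a factor of at most $1+CTe^{-c_0S}$. Since
$S\ge T^\beta$ for large $T$, the joint density of the retained blocks is at most
twice the product of their densities. Hence
$\Ex_\vartheta Z_T(w)^{1/2}\le2A_S^m$, and $m\ge cn$. \hfill$\Box$

{\bf Proof of Theorem \ref{T3}.} Let $K$ be a unit square in the $w$-plane. Apply
the Sobolev embedding $W^{1,3}(K)\subset C(K)$ to $Z_T^{7/24}$, and then the
H\"older inequality. We obtain
\begin{align}
\Pb_\vartheta\Big(\sup_KZ_T\ge1\Big)
&\le C\int_K\Ex_\vartheta\left[Z_T^{7/8}\left(1+|\nabla\ln Z_T|\right)^3\right]\dd w\nonumber\\
&\le C\int_K\left[\Ex_w\left(1+|\nabla\ln Z_T|\right)^4\right]^{3/4}
\left[\Ex_\vartheta Z_T^{1/2}\right]^{1/4}\dd w .\label{sob}
\end{align}
By \eqref{mom}, $\Ex_w|\nabla\ln Z_T(w)|^4\le C$ for $|w|\le\sqrt n$. Summing
\eqref{sob} over squares and using Lemma~\ref{L6}, we get
\[
\Pb_\vartheta\left(x\le|\hat w_T|\le\sqrt n/2\right)\le Ce^{-cx^2}.
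\]

To treat the rest of $\Theta_T$, divide it into $O(T^3)$ rectangles with sides of
order $1/T$ in the coordinates $(\ln\lambda,\mu)$. A rectangle that meets
$\{|w|\ge\sqrt n/2\}$ lies in $\{|w|\ge\sqrt n/4\}$. In these coordinates the
score is the conditional expectation of the score of $(\xi_t)_{t\le T}$, so its
fourth moment is at most $CT^4$ throughout $\Theta_T$. Applying \eqref{sob} to
each rectangle after rescaling, we find
\[
\Pb_\vartheta\left(|\hat w_T|\ge\sqrt n/2\right)\le T^Ce^{-cn}.
\]
This is smaller than any power of $1/T$, because $n/\ln T\to\infty$. Since
$|\hat w_T|\le T$ for large $T$, all moments of $\hat w_T$ are bounded.

On compact sets $\Ex_\vartheta|\nabla Z_T^{1/4}|^4\le C$. By Morrey's inequality
the fields $Z_T$ are tight for uniform convergence on such sets. By \eqref{LAN}
they converge in law to $\exp\{\langle w,\Delta\rangle-|w|^2/2\}$, where
$\Delta\sim{\cal N}(0,I_2)$. The limit has the unique maximizer $\Delta$. Hence
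$\hat w_T\Rightarrow\Delta$, with all moments.

Finally, for bounded $w_T$ the points $\vartheta^{h(w_T)}$ satisfy the hypotheses
of the theorem, with equivalent $D_\lambda$ and $D_\mu$. So the normalized risks
converge to 1 uniformly on $|w|\le M$. \hfill$\Box$

\section{Consistency threshold and the method of moments}

Call an estimator $\bar\lambda_T$ {\it consistent near} $\vartheta$ if
$\bar\lambda_T/\lambda'\to1$ in $\Pb_{\vartheta'}$-probability, uniformly over
\[
{\cal U}_T=\left\{\vartheta'=(\lambda',\mu'):\ |\ln(\lambda'/\lambda)|\le1,\
|\mu'-\mu|\le1/\ell\right\}.
\]
In our units the moment estimator of \cite{KK} is $\check\lambda_T=\check p\,\check s$.
Here $\check p=X_T/(\sqrt2T)$, and for integer $T$ the number $\check s>0$ solves
\[
\frac1T\sum_{i=0}^{T-1}(X_{i+1}-X_i)^2-1=2\check p^2+4\check p(1-\check p)\,\phi(\check s),
\qquad\phi(x)=\frac{x-1+e^{-x}}{x^2}.
\]
If there is no solution, $\check s$ is a fixed positive number.

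\begin{theorem}
\label{T4}
Let $\RR$ hold.
\begin{enumerate}
\item If $\mu_0<1$, an estimator consistent near $\vartheta$ exists if and only
if $T\lambda^{1+\mu}/\ln T\to\infty$. In that case the MLE is consistent near
$\vartheta$ and efficient.
\item If $\mu_0>1$, such an estimator exists if and only if $T\lambda^2\to\infty$.
\item For every $\mu_0$, the estimator $\check\lambda_T$ is consistent near
$\vartheta$ if and only if $T\lambda^2\to\infty$.
\end{enumerate}
\end{theorem}
{\bf Proof.} We begin with the third assertion. The left side of the equation for
$\check s$ has mean $2p^2+4p(1-p)\phi(\lambda+\mu)$, and $\phi$ is strictly
decreasing (\cite{KK}, Lemmas 2 and 3). This statistic and $\check p$ have
variances $O(1/T)$ uniformly on ${\cal U}_T$, because $\xi$ is bounded and has
spectral gap at least $c_0$. If $T\lambda^2\to\infty$, then $\check p/p\to1$ and
$\check s-\mu\to0$ in probability, uniformly on ${\cal U}_T$. This gives
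consistency. If $T\lambda^2$ is bounded along a subsequence, then
$X_T/\sqrt T$ is the sum of a standard normal variable and an independent
nonnegative variable with bounded mean. So $\check\lambda_T<0$ with probability
bounded away from zero.

This also proves sufficiency in the second assertion. In the first, every
sequence in ${\cal U}_T$ satisfies $\RR$ and has $n$ of the same order.
Sufficiency follows from Theorem~\ref{T3}, since $D_\lambda\asymp\ell/n\to0$.

Suppose now that the condition in the first or second assertion fails. Along a
subsequence, $n\le C\ell$ if $\mu_0<1$, and $n\le C$ if $\mu_0>1$. Take
$h=(\epsilon,\epsilon/\tau)$ in the first case and $h=(\epsilon,0)$ in the
second, with a small fixed $\epsilon>0$. Then $\vartheta^h\in{\cal U}_T$ and
$n|h|_\vartheta^2\le C\epsilon^2$. By \eqref{mom} and Lemma~\ref{L3}, the
Hellinger distance between $\Pb^T_\vartheta$ and $\Pb^T_{\vartheta^h}$ is at most
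\[
\frac12\int_0^1\left(\Ex_{\vartheta^{\nu h}}\dot\Lambda_T^2\right)^{1/2}\dd\nu\le C\epsilon+o(1).
\]
For small $\epsilon$ no test separates these two laws with vanishing errors. A
consistent estimator would give such a test, because the two values of $\lambda$
differ by the factor $e^\epsilon$. \hfill$\Box$

\section{Discussion}

If $\mu$ is known, the information bound for $\ln\lambda$ is $1/n$. Not knowing
$\mu$ multiplies it by $1+\tau^2/\sigma^2$. This factor equals $2\mu$ for
$\mu_0>1$ and $4$ for $\mu_0=1$, but it is equivalent to $(1+\mu)\ell/2$ for
$\mu_0<1$. This is the source of $\ln T$ in Theorem~\ref{T4}. The same theorem
restricts the learning interval $[0,T^\delta]$ in the scheme of \cite{KK}. For
$\mu_0<1$, no preliminary estimator of $\lambda$ is consistent near $\vartheta$
if $\delta<\beta(1+\mu_0)$.

The condition ${\cal M}(N)$ of \cite{KK} asks that the rates be large compared
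with $(y_2-y_1)^2$, and it serves to bound moments of the derivatives of the
filter. For fixed positive rates the first derivative needs no such condition, as
\eqref{Grep} shows (compare \cite{Ch}, Lemma 3.9). For bounds uniform in
$\lambda$, a condition of this kind is unavoidable. Take $h=(1,0)$ in
\eqref{Grep}. For small $\lambda$ we have $q\le G_0\le2$, and
$\Ex_uq=1-\psi(u)$. So for $N\ge1$
\[
\Ex_\vartheta\pi_0^N(1-\pi_0)^{2N}\le\lambda^N\,\Ex_\vartheta
\Big|\frac{\partial\pi_0}{\partial\lambda}\Big|^N\le2^N\,\Ex_\vartheta\pi_0^N .
\]
By \eqref{rho}, for fixed $\mu$ the $N$th moment of
$\partial\pi_0/\partial\lambda$ stays bounded as $\lambda\to0$ if and only if
$N<1+\mu$. In the original units this reads $\mu/(y_2-y_1)^2>(N-1)/2$. The case
$N=2$ is the transition in \eqref{table}.

Three questions are not settled here. For $\mu_0\ge1$ we have not studied the MLE
when $n\to\infty$ and $n=O(\ln T)$. We have not treated the crossover in which
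$\mu\to1$ but $(\mu-1)\ell\not\to0$. Finally, our efficient estimator is the MLE,
and we do not construct an on-line estimator that reaches the threshold of
Theorem~\ref{T4}.

\end{document}
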